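# Characterizing Derandomization in Multi-Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The known sample-optimal algorithms for agnostic multi-distribution learning output randomized predictors. Larsen, Montasser and Zhivotovskiy showed that making them deterministic is NP-hard in general, but easy when all distributions label points in the same way. We show that the boundary between these cases is set by one parameter $\Gamma$, the largest mass that mixtures of the $k$ distributions can shatter. We give a polynomial time algorithm that uses $\tilde O(k/\varepsilon^2)$ samples to turn any randomized classifier into a deterministic one, raising its error on each distribution by at most $O(\Gamma\ln k)+\varepsilon$. On every instance, a loss of $\Gamma/2$ is unavoidable for procedures that keep the predictions that were already deterministic. We also locate the threshold for efficient learning up to a constant factor. If $\Gamma\le c\varepsilon/\ln k$, deterministic learning is oracle efficient and takes $\tilde O((d+k)/\varepsilon^2)$ samples. At $\Gamma=C\varepsilon/\ln k$, it is NP-hard and can require $\Omega(k^{0.99}d/\varepsilon^2)$ samples.

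## 1 Introduction

In multi-distribution learning, a learner may request samples from any of $k\ge2$ unknown distributions $\mathcal P=\{\mathcal D_1,\dots,\mathcal D_k\}$ over $\mathcal X\times\{-1,1\}$, and must return one classifier that serves them all. Given a class $\mathcal H$ of VC-dimension $d$, it seeks $f:\mathcal X\to\{-1,1\}$ with

$$
\operatorname{er}_{\mathcal P}(f):=\max_i\operatorname{er}_{\mathcal D_i}(f)\le \mathrm{OPT}+\varepsilon, \tag{1}
$$

where $\operatorname{er}_{\mathcal D}(f)=\Pr_{(x,y)\sim\mathcal D}[f(x)\ne y]$ and $\mathrm{OPT}=\inf_{h\in\mathcal H}\operatorname{er}_{\mathcal P}(h)$. Blum et al. (2017) studied the realizable case, and Haghtalab et al. (2022) formulated the agnostic problem.

Following a question of Awasthi et al. (2023), Peng (2024) and Zhang et al. (2024) obtained nearly optimal agnostic sample bounds. The algorithm of Zhang et al. uses $\tilde O((d+k)/\varepsilon^2)$ samples and runs in polynomial time given an empirical risk minimization (ERM) oracle. We write $\tilde O$ to suppress polylogarithmic factors in the parameters, including the inverse failure probability $1/\delta$. The output, however, is a distribution $F$ over polynomially many hypotheses, and the guarantee is

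$$
\max_i\ \mathbb E_{h\sim F}[\operatorname{er}_{\mathcal D_i}(h)]\le\mathrm{OPT}+\varepsilon. \tag{2}
$$

Only the mean prediction $p(x)=\mathbb E_{h\sim F}[h(x)]$ matters here. We therefore call any measurable $p:\mathcal X\to[-1,1]$ a *randomized classifier*, and put $\operatorname{er}_{\mathcal D}(p)=\mathbb E_{\mathcal D}[(1-yp(x))/2]$. Randomization can help a great deal. If two distributions sit on the same point and give it opposite labels, a coin flip has worst-case error $1/2$ and every deterministic classifier has worst-case error $1$.

Larsen, Montasser and Zhivotovskiy (2024) asked when (2) can be turned into (1). They proved that the task is NP-hard in general. They also gave an efficient black-box conversion on finite domains under *label consistency*, meaning that the law of $y$ given $x$ is the same for all $\mathcal D_i$. A second known sufficient condition is that no point carries much probability (Dvoretzky et al., 1951; Cotter et al., 2019). These conditions look unrelated, and neither is necessary. This paper identifies the quantity that governs derandomization and gives one algorithm that adapts to it.

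### Our contributions

The *bias* of $\mathcal D_i$ at a point $x$ is

$$
b_i(x)=\mathcal D_i(\{(x,1)\})-\mathcal D_i(\{(x,-1)\}).
$$

For a probability vector $w$ on $[k]$, the mixture $\sum_iw_i\mathcal D_i$ has bias $b_w=\sum_iw_ib_i$.

**Definition.** Let $\gamma>0$. A finite set $S\subseteq\mathcal X$ is *$\gamma$-contested* if for every $\sigma\in\{-1,1\}^S$ there is a mixture $w$ with $\sigma(x)b_w(x)\ge\gamma$ for all $x\in S$. The *contested mass* of $\mathcal P$ is

$$
\Gamma(\mathcal P)=\sup\{\gamma|S| : S\text{ is }\gamma\text{-contested}\}\in[0,1].
$$

Thus a set is contested when the Bayes classifiers of the mixtures shatter it with a margin. The class $\mathcal H$ plays no role. Under label consistency, and for distributions without atoms, not even one point is contested and $\Gamma=0$.

We assume that $\mathcal X$ carries a linear order for which $\{(x,x'):x<x'\}$ is measurable. This covers countable sets, $\mathbb R^n$ with the lexicographic order, and every standard Borel space. Our upper bounds charge unit time for real arithmetic, comparisons of points and evaluations of $p$. The main result is the following.

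**Theorem 1.** *There is an algorithm that, given $\varepsilon,\delta\in(0,1/2)$, a randomized classifier $p$ and sample access to any $\mathcal P$, draws $\tilde O(k/\varepsilon^2)$ samples and runs in time $\operatorname{poly}(k,1/\varepsilon,\ln(1/\delta))$. With probability at least $1-\delta$, it returns a deterministic classifier $f$ such that*

$$
\operatorname{er}_{\mathcal D_i}(f)\le\operatorname{er}_{\mathcal D_i}(p)+O(\Gamma(\mathcal P)\ln k)+\varepsilon\qquad\text{for all }i,
$$

*and $f(x)=p(x)$ wherever $|p(x)|=1$. The algorithm is not told $\Gamma(\mathcal P)$. Evaluating $f$ takes one evaluation of $p$ and one binary search.*

The loss is optimal up to the factor $\ln k$ on every instance, in two senses. Let

$$
\operatorname{gap}(\mathcal P)=\inf_{f\text{ deterministic}}\operatorname{er}_{\mathcal P}(f)-\inf_{p\text{ randomized}}\operatorname{er}_{\mathcal P}(p).
$$

For measurable $S\subseteq\mathcal X$, let $\mathcal P|S$ be obtained by *erasing* the labels outside $S$, that is, replacing them with fair coins. Put $\Delta(\mathcal P)=\sup_S\operatorname{gap}(\mathcal P|S)$.

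**Theorem 2.** *Every $\mathcal P$ satisfies*

$$
\Gamma(\mathcal P)/2\le\Delta(\mathcal P)\le O(\Gamma(\mathcal P)\ln k),
$$

*and each inequality is tight up to a constant factor. Moreover, for every $\lambda<\Gamma(\mathcal P)/2$ there is a $p$ such that every deterministic $f$ agreeing with $p$ on $\{x:|p(x)|=1\}$ has $\operatorname{er}_{\mathcal D_i}(f)>\operatorname{er}_{\mathcal D_i}(p)+\lambda$ for some $i$.*

For the learning problem (1), we locate the boundary up to a constant factor. A learner *succeeds* on $\mathcal P$ if it outputs a deterministic classifier satisfying (1) with probability at least $2/3$. The classifier need not belong to $\mathcal H$.

**Theorem 3.**

*(a) There is an absolute constant $c>0$ such that, for every class of VC-dimension $d$, some learner succeeds whenever $\Gamma(\mathcal P)\le c\varepsilon/\ln k$, using $\tilde O((d+k)/\varepsilon^2)$ samples and polynomial time given an ERM oracle.*

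*(b) Fix a rational $\varepsilon\in(0,1/7]$ and classes $\mathcal H_d$ of VC-dimension $d$ for which $d$ shattered points can be found in time $\operatorname{poly}(d)$. Unless $\mathsf{NP}=\mathsf{RP}$, no learner with training and evaluation time $\operatorname{poly}(k,d)$ succeeds whenever $\Gamma(\mathcal P)\le21\varepsilon/\ln k$.*

*(c) For each $a\in(0,1)$ there is a constant $C_a$ with the following property. For $k\ge C_a$, $d\ge2\log_2k$ and $\varepsilon\le1/C_a$, there is a class of VC-dimension at most $d$ for which succeeding whenever $\Gamma(\mathcal P)\le C_a\varepsilon/\ln k$ requires $\Omega(k^{1-a}d/\varepsilon^2)$ samples.*

By uniform convergence, $O(k(d+\ln k)/\varepsilon^2)$ samples always suffice. So a constant factor in $\Gamma$ moves the sample complexity from the randomized rate to nearly the cost of learning each distribution separately.

**Discussion of implications.** Consider any structural condition that is preserved by erasing labels, as label consistency and bounds on point masses are. Suppose that under this condition there merely *exists* a deterministic classifier within $\lambda$ of the best randomized one. Then $\Gamma\le2\lambda$ by Theorem 2. Theorem 1 therefore reaches $\mathrm{OPT}+O(\lambda\ln k)+\varepsilon$ with $\tilde O((d+k)/\varepsilon^2)$ samples, oracle efficiently, and without knowing the condition. Closure under erasure cannot simply be dropped, since the yes-instances in the hardness proof of Larsen et al. have gap zero.

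The case $\Gamma=0$ extends their positive result to infinite domains, which they left open. Section 3.1 gives further explicit conditions, and Section 3.2 treats many labels and general losses. We do not know whether an efficient algorithm can achieve loss $o(\ln k)\cdot\Delta(\mathcal P)+\varepsilon$.

The closest results are in discrepancy theory. For a known matrix and two-sided constraints, Bansal (2010) and Dadush et al. (2018) find colorings within a logarithmic factor of the hereditary discrepancy of Lovász et al. (1986). Our problem differs in two respects.

First, the constraints are one-sided, because lowering an error is free. Label-consistent instances can have large two-sided discrepancy. We use the random linear objective of Eldan and Singh (2018), but their analysis of it requires symmetry, and their separate result for asymmetric bodies cannot be iterated. Our analysis uses the Sauer–Shelah lemma, in the spirit of work on cubes in coordinate projections (Elton, 1983; Mendelson and Vershynin, 2003; Vershynin, 2005).

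Second, the matrix of biases is unknown, and $\tilde O(k/\varepsilon^2)$ samples are too few to estimate the errors of all labelings.

## 2 Obstacles to derandomization

We begin with Theorem 2, taking Theorem 1 for granted. We will use throughout that adding a finitely supported vector $u$ to a classifier has the effect

$$
\operatorname{er}_{\mathcal D_i}(p+u)-\operatorname{er}_{\mathcal D_i}(p)=-\tfrac12\langle b_i,u\rangle. \tag{3}
$$

*Proof of Theorem 2.* Let $S$ be $\gamma$-contested and let $f$ be deterministic. The pattern $\sigma=-f$ on $S$ gives a mixture, and hence an index $i$, with $-\sum_{x\in S}b_i(x)f(x)\ge\gamma|S|$. So $\operatorname{er}_{\mathcal P|S}(f)\ge1/2+\gamma|S|/2$, while $p\equiv0$ has error $1/2$. This proves $\Delta\ge\Gamma/2$. The last assertion follows in the same way from (3), with $p=0$ on $S$ and $p=1$ elsewhere.

Erasure sets the biases outside $S$ to zero, so $\Gamma(\mathcal P|S)\le\Gamma(\mathcal P)$ for every $S$. Applying Theorem 1 to $\mathcal P|S$ with $\varepsilon\to0$ gives the upper bound.

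The one-point example in the introduction has $\Gamma=1$ and $\Delta=1/2$. Tightness of the upper bound is shown after Lemma 4. ∎

The remaining lower bounds use a binary tree whose path matrix is a known example in discrepancy theory (Kunisky, 2023; Li and Nikolov, 2024). Its internal nodes form the set $V$ of $\pm1$ strings of length less than $L$, and its leaves are the strings $\alpha\in\{-1,1\}^L$. Let $\mathcal T_\alpha$ be uniform over the $L$ labeled examples

$$
\big((\alpha_1,\dots,\alpha_{j-1}),\,-\alpha_j\big),\qquad j=1,\dots,L.
$$

Two facts are immediate.

* Every $f:V\to\{-1,1\}$ determines a leaf $\alpha(f)$ by the rule $\alpha_j=f(\alpha_1,\dots,\alpha_{j-1})$. Its error on $\mathcal T_{\alpha(f)}$ is $1$.
* For $c\in\{-1,1\}^L$, let $h_c$ give the label $c_j$ to all strings of length $j-1$. Its error on $\mathcal T_\alpha$ is $1-\operatorname{dist}(\alpha,c)/L$, where dist is Hamming distance.

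Although the distributions disagree at every node, little mass is contested.

**Lemma 4.** *For every $S\subseteq V$ there is $\sigma\in\{-1,1\}^S$ with the following property. If $\mu_\alpha\ge0$ and the bias $b$ of $\sum_\alpha\mu_\alpha\mathcal T_\alpha$ satisfies $\sigma(v)b(v)\ge\gamma$ on $S$, then $\sum_\alpha\mu_\alpha\ge\gamma L|S|$.*

*Proof.* For a node or leaf $v$, let $s(v)$ be the number of points of $S$ in its subtree, and let $\mu(v)$ be the total weight of the leaves in that subtree. For $v\in S$, let $\sigma(v)$ point to a child with the larger value of $s$.

We show $\mu(v)\ge\gamma Ls(v)$ by induction from the leaves, where it is trivial. For $v\notin S$, add the inequalities of the two children. For $v\in S$, let $v'$ be the child to which $\sigma(v)$ points and $v''$ the other one. Then $\sigma(v)b(v)=(\mu(v'')-\mu(v'))/L\ge\gamma$, so

$$
\mu(v)\ge2\mu(v')+\gamma L\ge\gamma L(2s(v')+1)\ge\gamma Ls(v).\qquad∎
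$$

In particular, the $k=2^L$ distributions $\mathcal T_\alpha$ have $\Gamma\le1/\log_2k$ and gap at least $1/2$. The factor $\ln k$ in Theorems 1 and 2 is therefore necessary.

*Proof of Theorem 3(b).* Take a 3-CNF formula with $N$ variables and $M\ge2$ clauses, each on three distinct variables. Choose an odd $L$ with $\log_2M\le L\le\log_2M+2$, and put $\eta=7\varepsilon$. Create a copy $V_j$ of the tree for each variable $j$, and one extra point $x_0$. Identify these $d=N(2^L-1)+1$ points with a set shattered by $\mathcal H_d$.

We read a leaf as the truth value given by the majority of its entries. For each clause, and each choice of one leaf in each of its three trees that falsifies the clause, include the following distribution. With probability $1-\eta$ it returns $(x_0,1)$. Otherwise it picks one of the three leaves $\alpha$ uniformly and samples from $\mathcal T_\alpha$ in the corresponding tree.

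There are $k=M8^{L-1}$ distributions, so $k$ is polynomial in $M$ and $\ln k\le3L$. The point $x_0$ belongs to no contested set, and every mixture places total weight $\eta$ on the trees. Applying Lemma 4 in each tree and summing gives

$$
\Gamma\le\eta/L\le21\varepsilon/\ln k.
$$

Suppose the formula is satisfiable. Label $x_0$ by $1$, and all of $V_j$ by the value of variable $j$ in a satisfying assignment. In each distribution, the majority of at least one of the three leaves disagrees with this assignment, and the error on that leaf is at most $1/2$. Thus $\mathrm{OPT}\le5\eta/6$, and a successful learner returns $f$ with $\operatorname{er}_{\mathcal P}(f)<\eta$.

Read an assignment from the leaves $\alpha(f|_{V_j})$. If it falsified a clause, the three leaves of that clause would define a distribution on which $f$ has error at least $\eta$. So it satisfies the formula. Sampling, decoding and checking the assignment take polynomial time, which puts 3-SAT in $\mathsf{RP}$. ∎

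For part (c), we hide a good hypothesis in one of many groups of distributions, as Zhang et al. (2024) do for proper learners. The tree forces every deterministic classifier to select a group while keeping $\Gamma$ at the threshold.

*Proof of Theorem 3(c).* Let $L=\lfloor\log_2k\rfloor$ and $\ell=\lfloor d/2\rfloor$. We use $2^L$ distributions and repeat some to reach $k$. Choose $\rho\in(0,1/2)$ with binary entropy at most $a$, and let $\mathcal C\subseteq\{-1,1\}^L$ be a maximal set with pairwise distances greater than $\rho L$. The balls of radius $\rho L$ around $\mathcal C$ cover the cube, so

$$
K:=|\mathcal C|\ge2^{(1-a)L}\ge k^{1-a}/2.
$$

Assign to each leaf $\alpha$ a nearest codeword $\pi(\alpha)$. For a codeword $c\ne\pi(\alpha)$, the triangle inequality gives $\operatorname{dist}(\alpha,c)>\rho L/2$. Put $\eta=4\varepsilon/\rho$ and $\theta=8\varepsilon$. For $C_a$ large enough, we have $\eta\le1/2$, $\theta\le1$, $K\ge4$ and $\ell\ge8$.

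The domain is the disjoint union of $V$ and $\mathbb F_2^\ell$. For $c\in\mathcal C$ and $s\in\mathbb F_2^\ell$, the hypothesis $h_{c,s}$ equals $h_c$ on $V$ and $\chi_s(x)=(-1)^{\langle s,x\rangle}$ on $\mathbb F_2^\ell$. The class has at most $2^d$ members. The instance $\mathcal P_{c,s}$ consists of

$$
\mathcal D_\alpha=\eta\mathcal T_\alpha+(1-\eta)\mathcal Q_\alpha,\qquad\alpha\in\{-1,1\}^L.
$$

Under $\mathcal Q_\alpha$, the point $x$ is uniform in $\mathbb F_2^\ell$, and $\mathbb E[y\mid x]$ is $\theta\chi_s(x)$ if $\pi(\alpha)=c$ and $0$ otherwise. No point of $\mathbb F_2^\ell$ has biases of both signs. Lemma 4 thus gives $\Gamma\le\eta/L\le(8/\rho)\varepsilon/\ln k$.

Let $B=\eta+(1-\eta)/2$. The error of $h_{c,s}$ on $\mathcal D_\alpha$ is at most $B-(1-\eta)\theta/2$ if $\pi(\alpha)=c$, and at most $B-\eta\rho/2$ otherwise. Hence $\mathrm{OPT}\le B-2\varepsilon$. On the other hand, any $f$ with $\pi(\alpha(f))\ne c$ has error exactly $B$ on $\mathcal D_{\alpha(f)}$, and so violates (1).

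Let $n=\lfloor\ell/(4\theta^2)\rfloor$, and suppose a learner draws at most $K(n+1)/4$ samples. Let $E_c$ be the event that it makes at most $n$ requests to the group $\pi^{-1}(c)$ and outputs an $f$ with $\pi(\alpha(f))\ne c$. In every run, at most $K/4+1\le K/2$ of these events fail. Consider the null instance, in which all $\mathcal Q_\alpha$ have fair labels. By averaging, some $c$ has $\Pr[E_c]\ge1/2$ on this instance.

Compare it with $\mathcal P_{c,s}$ for uniformly random $s$. Serve the $\mathcal Q$-samples of group $c$ from a list drawn in advance. The event $E_c$ depends only on the first $n$ entries of this list and on other randomness that has the same law in both experiments. One entry has likelihood ratio $1+\theta y\chi_s(x)$ against the null. By orthogonality of the $\chi_s$, the chi-squared divergence for the first $n$ entries is

$$
\mathbb E_{s,s'}\big[(1+\theta^2\mathbf 1\{s=s'\})^n\big]-1\le2^{-\ell}e^{\ell/4}\le1/25.
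$$

The total variation distance is therefore at most $1/10$. So for some $s$, the event $E_c$ has probability at least $2/5$ under $\mathcal P_{c,s}$, and the learner does not succeed. Finally, $K(n+1)/4\ge K\ell/(1024\varepsilon^2)$. ∎

## 3 Deterministic learner for arbitrary distributions

We first describe the ideas behind Theorem 1. Write $\Gamma=\Gamma(\mathcal P)$, and call a point *fractional* if the current classifier takes a value in $(-1,1)$ there. For finitely supported $u$, define

$$
\varphi(u)=\max_i\langle-b_i,u\rangle.
$$

By (3), adding $u$ raises each error by at most $\varphi(u)/2$. The function $\varphi$ is subadditive and positively homogeneous. Also $\varphi(u)\le\|u\|_\infty$, since $\|b_i\|_1\le1$.

Suppose for the moment that the biases are known and that there are $n$ fractional points, with values $z\in(-1,1)^n$. Draw random signs $g$ and solve the linear program

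$$
\text{minimize }\ \varphi(u)+\frac\lambda n\langle g,u\rangle\quad\text{subject to }z+u\in[-1,1]^n. \tag{4}
$$

Comparison with $u=0$ shows that the solution has $\varphi(u)\le2\lambda$. By duality, some mixture has bias exactly $(\lambda/n)g(x)$ at every point $x$ that remains fractional. If nearly all points remained fractional for most $g$, the Sauer–Shelah lemma would produce a $(\lambda/n)$-contested set of size $\Omega(n)$. This is impossible once $\lambda$ is a large multiple of $\Gamma$. So each round fixes a constant fraction of the points at cost $O(\Gamma)$.

Working from samples creates two difficulties. Solving (4) approximately takes about $(n+k)/\varepsilon^2$ samples, so we must first bring $n$ down to $O(k)$. Also, an approximate solution need not have any coordinate close enough to $\pm1$ to be rounded safely. We handle this by solving slightly penalized versions of (4) in boxes of geometrically shrinking radius. The sampling noise shrinks with the box, so each stage needs the same number of samples.

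> **Algorithm 1:** $\mathrm{Derandomize}(\mathcal P,p,\varepsilon,\delta)$
>
> 1. Let $J=\lceil32\ln(2k)\rceil$. Run each procedure below with accuracy $\varepsilon/(J+2)$, failure probability $\delta/(J+2)$ and fresh samples.
> 2. Fix the labels outside a finite set $U$ (Lemma 5).
> 3. Fix the labels of all but at most $2k$ points of $U$ (Lemma 6).
> 4. While fractional points remain, and at most $J$ times, fix a constant fraction of them (Lemma 7).
> 5. Return the resulting classifier.

**Analysis.** We state the guarantees of the three procedures, deduce the theorem, and then prove the lemmas. Each procedure runs in polynomial time, meets its guarantee with probability at least $1-\delta$, and never changes a value that is already $\pm1$.

**Lemma 5.** *Using $\tilde O(k/\varepsilon^2)$ samples, one can find a set $U$ of $\tilde O(k/\varepsilon^2)$ points and a classifier $p'$ that equals $p$ on $U$, is deterministic outside $U$, and has $\operatorname{er}_{\mathcal D_i}(p')\le\operatorname{er}_{\mathcal D_i}(p)+\varepsilon$ for all $i$.*

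**Lemma 6.** *Given a finite set $U$ and $z\in[-1,1]^U$, one can use $O(k\varepsilon^{-2}\ln^3(k|U|/(\varepsilon\delta)))$ samples to find $z'\in[-1,1]^U$ with at most $2k$ fractional coordinates and $\varphi(z'-z)\le\varepsilon$.*

**Lemma 7.** *Given a set $A$ of size $n$, with $1\le n\le2k$, and $z\in(-1,1)^A$, one can use $\tilde O(k/\varepsilon^2)$ samples to find $z'\in[-1,1]^A$ with more than $n/32$ coordinates equal to $\pm1$ and $\varphi(z'-z)\le128\Gamma+\varepsilon$. The value of $\Gamma$ is not needed.*

*Proof of Theorem 1 and Theorem 3(a).* All calls in Algorithm 1 succeed with probability at least $1-\delta$. Since $2k(31/32)^J<1$, no fractional point then remains. By (3), each error has grown by at most $64J\Gamma+\varepsilon$. There are at most $J+2$ calls, each using $\tilde O(k/\varepsilon^2)$ samples. The output is stored as the sorted set $U$, its labels, and the thresholds from the proof of Lemma 5 below. This gives the claimed evaluation time.

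For Theorem 3(a), run the algorithm of Zhang et al. (2024) to obtain (2) with accuracy $\varepsilon/3$. Apply Algorithm 1 with accuracy $\varepsilon/3$ to the mean prediction. If $c$ is small enough, then $64J\Gamma\le\varepsilon/3$. ∎

We prove Lemma 7 first. Its combinatorial part is the following count.

**Lemma 8.** *Let $|A|=n\ge1$, and let $\gamma>0$ satisfy $\gamma n\ge16\Gamma$. Say that $g\in\{-1,1\}^A$ is matched if some mixture $w$ has $g(x)b_w(x)\ge\gamma$ for all but at most $n/16$ points of $A$. Then a uniformly random $g$ is matched with probability at most $6/7$.*

*Proof.* Let $N_0=\sum_{j\le n/16}\binom nj$. The binary entropy of $1/16$ is below $0.34$, so $N_0\le2^{0.34n}$.

For $E\subseteq A$, let $G_E$ consist of the patterns $g\in\{-1,1\}^{A\setminus E}$ for which some mixture has $g(x)b_w(x)\ge\gamma$ throughout $A\setminus E$. A set shattered by $G_E$ is $\gamma$-contested, so its size is at most $\Gamma/\gamma\le n/16$. The Sauer–Shelah lemma gives $|G_E|\le N_0$.

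A matched vector is specified by a set $E$ of size at most $n/16$, the signs on $E$, and a member of $G_E$. There are thus at most $N_0^22^{n/16}\le2^{3n/4}$ matched vectors, and $2^{-n/4}<6/7$. ∎

We also need an approximate solver. It follows from the game dynamics of Haghtalab et al. (2022), and Appendix A contains a proof.

**Lemma 9.** *Let $|A|=n$, and let $Q\subseteq[-r,r]^A$ be a box. Let $R(u)=\langle v,u\rangle+s\|u\|_\infty$ be known, with $s\ge0$ and $\|v\|_1+s\le65$. Using $O((n+k\ln(k/\delta))/\kappa^2)$ samples and polynomial time, one can minimize $\varphi+R$ over $Q$ to within $\kappa r/2$, with probability at least $1-\delta$.*

The iteration in the next proof is modeled on the proof of Ekeland's variational principle (Ekeland, 1974). A similar accumulation of penalties appears in recursive regularization (Allen-Zhu, 2018).

*Proof of Lemma 7.* Put $T=\lceil\log_2(8/\varepsilon)\rceil$, $\kappa=\varepsilon/(256T)$ and $r_t=2^{1-t}$. Then $r_0=2$ and $r_T\le\varepsilon/4$. Call $u$ *feasible at* $z_t$ if $z_t+u\in[-1,1]^A$.

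A *trial* with parameter $\lambda\in[\varepsilon/4,64]$ draws a uniform $g\in\{-1,1\}^A$ and defines

$$
\psi_t(u)=\varphi(u)+\frac\lambda n\langle g,u\rangle+t\kappa\|u\|_\infty .
$$

Each $\psi_t$ is subadditive and positively homogeneous. Start from $z_0=z$. For $t=0,\dots,T-1$, use Lemma 9 to minimize $\psi_t$, to within $\kappa r_{t+1}$, over the vectors that are feasible at $z_t$ and have $\|u\|_\infty\le r_t$. Call the result $u_t$, and set $z_{t+1}=z_t+u_t$.

Finally, let $E=\{x:|z_T(x)|>1-r_T\}$, and obtain $z'$ from $z_T$ by rounding the coordinates in $E$ to their signs. The trial is *accepted* if $|E|>n/32$. For now, assume that all calls to Lemma 9 succeed.

*The radius constraints lose nothing.* We claim that for $t=1,\dots,T$,

$$
\psi_{t-1}(u)\ge-\kappa r_t\quad\text{for every }u\text{ feasible at }z_t. \tag{5}
$$

We argue by induction. First, $u_t$ minimizes $\psi_t$ to within $\kappa r_{t+1}$ over *all* vectors feasible at $z_t$. For $t=0$ this holds because $r_0=2$. For $t\ge1$ it follows from (5) at index $t$, since a feasible $u$ with $\|u\|_\infty>r_t$ has

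$$
\psi_t(u)=\psi_{t-1}(u)+\kappa\|u\|_\infty>0=\psi_t(0).
$$

Now let $u$ be feasible at $z_{t+1}$. Then $u_t+u$ is feasible at $z_t$, and subadditivity gives

$$
\psi_t(u)\ge\psi_t(u_t+u)-\psi_t(u_t)\ge-\kappa r_{t+1}.
$$

This is (5) at index $t+1$.

*Every trial is cheap.* Comparison with $u=0$ gives $\psi_t(u_t)\le\kappa r_{t+1}$. Hence $\psi_0(z_T-z)\le\sum_t\psi_t(u_t)\le2\kappa$. Since $|\langle g,z_T-z\rangle|\le2n$ and $\|z'-z_T\|_\infty\le r_T$, we obtain

$$
\varphi(z'-z)\le2\lambda+2\kappa+r_T\le2\lambda+\varepsilon/2. \tag{6}
$$

*A rejected trial has a matched sign vector.* Let $u$ be supported on $A\setminus E$, with $\|u\|_\infty\le1$. Then $r_Tu$ is feasible at $z_T$. By (5) and homogeneity, $\psi_{T-1}(u)\ge-\kappa$, and so $\psi_0(u)\ge-T\kappa$. Taking the minimum over such $u$,

$$
\min_u\max_w\Big\langle\frac\lambda ng-b_w,\,u\Big\rangle\ge-T\kappa .
$$

The minimax theorem provides a mixture $w$ with

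$$
\sum_{x\in A\setminus E}\Big|\frac\lambda ng(x)-b_w(x)\Big|\le T\kappa\le\frac\lambda{64}.
$$

Thus at most $n/32$ points of $A\setminus E$ have $g(x)b_w(x)<\lambda/(2n)$. If the trial is rejected, then also $|E|\le n/32$, and $g$ is matched with $\gamma=\lambda/(2n)$. When $\lambda\ge32\Gamma$, Lemma 8 bounds the probability of drawing such a $g$ by $6/7$.

*Choosing $\lambda$.* Try $\lambda=\varepsilon/4,\varepsilon/2,\varepsilon,\dots$, ending with the first value that is at least $32$. Run $\lceil7\ln(2/\delta)\rceil$ trials for each value, always starting from $z$, and return the result of the first accepted trial. Set the failure probabilities in Lemma 9 so that they sum to at most $\delta/2$.

Since $\Gamma\le1$, the list contains a first value $\lambda^*\ge32\Gamma$, and $\lambda^*\le\max\{\varepsilon/4,64\Gamma\}$. Except with probability $\delta/2$, one of the sign vectors for $\lambda^*$ is unmatched. So with probability at least $1-\delta$, all solver calls succeed and a trial with $\lambda\le\lambda^*$ is accepted. Then (6) gives $\varphi(z'-z)\le128\Gamma+\varepsilon$.

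There are $O(T^2\ln(2/\delta))$ solver calls, each using $\tilde O(k/\varepsilon^2)$ samples. ∎

For Lemma 6 we use a random walk of the kind studied by Lovett and Meka (2015) and Bansal (2019). It preserves the empirical errors exactly. Its steps are spread over many directions, so Euclidean estimates of the biases suffice.

*Proof of Lemma 6.* Let $N=|U|$, $\eta=\varepsilon/2$ and $\tau^*=1+\ln(6kN/(\eta\delta))$. Draw $m$ samples from each $\mathcal D_i$. Let $\hat b_i\in\mathbb R^U$ be the empirical bias, and put $e_i=b_i|_U-\hat b_i$. We have $\mathbb E\|e_i\|_2^2\le1/m$, and changing one sample changes $\|e_i\|_2$ by at most $2/m$. By McDiarmid's inequality, with probability at least $1-\delta/3$,

$$
\|e_i\|_2\le\frac{1+\sqrt{2\ln(3k/\delta)}}{\sqrt m}\le\frac{\varepsilon}{6\tau^*}\quad\text{for all }i,
$$

for a suitable $m=O((\tau^*)^3/\varepsilon^2)$. Condition on such samples.

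Start at $z_0=z$. Call $x$ *active* if $|z_t(x)|\le1-\eta$, and let $n_t$ be the number of active points. While $n_t>2k$, let $W_t$ be the space of vectors that are supported on the active points and orthogonal to all $\hat b_i$. Its dimension is at least $n_t/2$. Choose $v_t$ uniformly from an orthonormal basis of $W_t$, give it a random sign, and set $z_{t+1}=z_t+\eta v_t$. The walk stays in the cube, and inactive points remain inactive.

Define

$$
\Phi_t=\sum_{x\text{ active}}(1-z_t(x)^2),\qquad\tau_t=\sum_{s<t}\frac{\eta^2}{n_s}.
$$

Whenever a step is taken, we have $\eta\le\Phi_t\le n_t$ and

$$
\mathbb E[\Phi_{t+1}\mid\text{past}]\le\Phi_t-\eta^2\le e^{-\eta^2/n_t}\Phi_t.
$$

So $e^{\tau_t}\Phi_t$, stopped when the walk ends, is a nonnegative supermartingale. With probability at least $1-\delta/3$ it never exceeds $3N/\delta$. In that case steps are taken only while $\tau_t\le\ln(3N/(\eta\delta))$. Thus $\tau_t\le\tau^*$ throughout, and the walk ends within $N\tau^*/\eta^2$ steps. We abort if it runs longer.

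By construction, $\langle b_i,z_t-z\rangle=\langle e_i,z_t-z\rangle$. This is a martingale with increments bounded by $\|e_i\|_2$. The conditional variance of step $t$ is at most

$$
\frac{\eta^2\|e_i\|_2^2}{\dim W_t}\le\frac{2\eta^2\|e_i\|_2^2}{n_t},
$$

so its predictable variation is at most $2\tau_t\|e_i\|_2^2$. By Freedman's inequality, the probability that it ever exceeds $3\tau^*\|e_i\|_2$ in absolute value while $\tau_t\le\tau^*$ is at most

$$
2\exp\Big(-\frac{(3\tau^*)^2}{2(2\tau^*+\tau^*)}\Big)\le\frac\delta{3k}.
$$

After a union bound, the final point of the walk has $\varphi(z_t-z)\le\varepsilon/2$. Rounding the inactive coordinates to their signs adds at most $\eta=\varepsilon/2$ and leaves at most $2k$ fractional points. ∎

The last procedure cuts the domain at sampled points and uses one random seed per piece. This device is due to Noarov and Roth (2026), who used it for multicalibration.

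*Proof of Lemma 5.* Let $\beta=\varepsilon^2/\ln(2k/\delta)$. Draw $m$ samples from each distribution, and let $U$ be the set of sampled points. In the order on $\mathcal X$, the set $U$ splits its complement into at most $|U|+1$ open intervals, which we call cells.

Fix $i$. Every cell lies in an open interval that contains none of the $m$ points drawn from $\mathcal D_i$, and whose endpoints are among these points or are infinite. There are at most $(m+1)^2$ choices of endpoints. For each choice, the probability that the interval has $\mathcal D_i$-mass above $\beta$ and misses the other samples is at most $(1-\beta)^{m-2}$. So for a suitable $m=O(\beta^{-1}\ln(k/(\beta\delta)))$, with probability at least $1-\delta/2$, every cell has mass at most $\beta$ under every $\mathcal D_i$.

For each cell $I$, draw an independent uniform threshold $t_I\in(-1,1)$. For $x\in I$, let $p'(x)=1$ if $p(x)>t_I$ and $p'(x)=-1$ otherwise. Then $\mathbb E[p'(x)]=p(x)$. The cells contribute independently to $\operatorname{er}_{\mathcal D_i}(p')$, and each contribution lies between zero and the mass of its cell. The squared masses sum to at most $\beta$. By Hoeffding's inequality, the error exceeds its mean $\operatorname{er}_{\mathcal D_i}(p)$ by more than $\varepsilon$ with probability at most $e^{-2\varepsilon^2/\beta}\le\delta/(2k)$. Summing over $i$ finishes the proof. ∎

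### 3.1 Bounding the contested mass

The next bounds relax label consistency and the absence of heavy points, respectively.

**Lemma 10.**

*(i) If some deterministic classifier $f^\star$ is within $\lambda$ of the Bayes error on every $\mathcal D_i$, then $\Gamma\le\lambda$.*

*(ii) Suppose $\max_i|b_i(x)|\le a$ at every point $x$ where two distributions have biases of opposite signs. Then $\Gamma\le\sqrt{2\ln k}\,\min\{\sqrt a,\,a\sqrt k\}$.*

*Proof.* Let $S$ be $\gamma$-contested. For (i), take the mixture for the pattern $-f^\star$. By (3), flipping $f^\star$ on $S$ lowers its error by at least $\gamma|S|$ on this mixture, and hence on some $\mathcal D_i$.

For (ii), note first that $|S|\le k$. Otherwise some nonzero $u\in\mathbb R^S$ would be orthogonal to every $b_i$, whereas the mixture for the signs of $u$ has $\langle b_w,u\rangle>0$. Every point of $S$ has biases of both signs, so $\|b_i|_S\|_2^2\le\min\{a,a^2k\}$. For uniform $\sigma\in\{-1,1\}^S$, the maximal inequality for subgaussian variables gives

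$$
\gamma|S|\le\mathbb E\max_i\langle b_i|_S,\sigma\rangle\le\sqrt{2\ln k}\,\max_i\|b_i|_S\|_2.\qquad∎
$$

In (i), the classifier $f^\star$ need not lie in $\mathcal H$ or be learnable. For fixed $k$, part (ii) lets Theorem 3(a) tolerate arbitrary disagreement on points of mass up to order $\varepsilon$. Independent rounding in general needs masses of order $\varepsilon^2$.

### 3.2 Many labels and general losses

Let predictions lie in a set $\mathcal Y$ of size $q\ge2$. Let each $\mathcal D_i$ generate pairs $(x,\ell)$, where $\ell\in[0,1]^{\mathcal Y}$ lists the loss of every prediction. This includes multiclass classification, and allows each distribution its own loss function. A randomized predictor assigns a probability vector $p(x)$ on $\mathcal Y$ to each point, and has risk $\mathbb E_{\mathcal D_i}\langle p(x),\ell\rangle$.

Two deterministic predictors $f^+,f^-$ define a binary instance $\mathcal P[f^+,f^-]$: draw $(x,\ell)\sim\mathcal D_i$, then draw $y\in\{-1,1\}$ with mean $\ell(f^-(x))-\ell(f^+(x))$. Let $\Gamma^*$ be the supremum of $\Gamma(\mathcal P[f^+,f^-])$ over all pairs.

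A loss of $\Gamma^*/2$ is again unavoidable for rounding within the support of $p$. To see this, let $p$ mix $f^+$ and $f^-$ equally on a contested set and follow $f^+$ elsewhere, and argue as in Theorem 2. The following upper bound is a finite-sample counterpart of the purification theorem of Dvoretzky et al. (1951) that allows atoms.

**Theorem 11.** *Using $\tilde O(k/\varepsilon^2)$ samples and time $\operatorname{poly}(k,q,1/\varepsilon,\ln(1/\delta))$, one can turn any $p$ into a deterministic $f$ with $f(x)\in\operatorname{supp}p(x)$ such that, with probability at least $1-\delta$, every risk grows by at most $O(\Gamma^*\ln k\ln q)+\varepsilon$.*

*Proof.* We remove one binary digit at a time, following Lovász et al. (1986). Let $B=\lceil\log_2(2q/\varepsilon)\rceil$. Round the entries of $p(x)$ down to multiples of $2^{-B}$ and give the remainder to a most likely label. The resulting predictor $p_B$ has every risk within $\varepsilon/2$ of that of $p$.

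Suppose the entries of $p_j(x)$ are multiples of $2^{-j}$, with $j\ge1$. The number of odd multiples is even and at most $2M_j$, where $M_j=\min\{\lfloor q/2\rfloor,2^{j-1}\}$. Pair the corresponding labels, in a fixed order, as $(f_r^+(x),f_r^-(x))$ for $r\in[M_j]$. Pad the list with pairs of equal labels.

Form a binary instance on $\mathcal X\times[M_j]$ by choosing $r$ uniformly and sampling from $\mathcal P[f_r^+,f_r^-]$. If $S$ is $\gamma$-contested in this instance, its $r$-th slice $S_r$ is $\gamma M_j$-contested in $\mathcal P[f_r^+,f_r^-]$. So $\gamma|S_r|\le\Gamma^*/M_j$, and the new instance has contested mass at most $\Gamma^*$.

Apply Theorem 1 to the zero classifier on this instance, obtaining signs $\sigma(x,r)$. With $\mathbf e_y$ denoting the standard basis vectors, set

$$
p_{j-1}(x)=p_j(x)+2^{-j}\sum_r\sigma(x,r)\big(\mathbf e_{f_r^+(x)}-\mathbf e_{f_r^-(x)}\big).
$$

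This is a probability vector whose entries are multiples of $2^{1-j}$, and its support has not grown. The $i$-th risk changes by exactly $2^{1-j}M_j(\operatorname{er}_i(\sigma)-1/2)$, where $\operatorname{er}_i$ is the error on the $i$-th binary distribution. Moreover,

$$
\sum_{j\ge1}2^{1-j}M_j\le\sum_{j\ge1}\min\{1,q2^{-j}\}\le\log_2q+2.
$$

Run each of the $B$ calls with accuracy $\varepsilon/(2\log_2q+4)$ and failure probability $\delta/B$. Then $f=p_0$ is deterministic and satisfies the claimed bound. ∎

## A Solving the convex programs from samples

We use two standard regret bounds for games with $M$ rounds.

* Projected online gradient descent has regret $O(DG\sqrt M)$ on a convex set of Euclidean diameter $D$, for convex losses with subgradients of norm at most $G$ (Zinkevich, 2003).
* Exp3.P on $k$ arms with rewards in $[-1,1]$ has regret $O(\sqrt{Mk\ln(k/\delta)})$ with probability at least $1-\delta$, even if the rewards depend on earlier plays (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Chapter 3).

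*Proof of Lemma 9.* By homogeneity, assume $r=1$. Associate with an example $(x,y)$ the vector $-y\mathbf e_x\in\mathbb R^A$ if $x\in A$, and the zero vector otherwise. Under $\mathcal D_i$, this vector has mean $-b_i|_A$. For each round $j$ and index $i$, let $a_{j,i}$ be an independent such vector from $\mathcal D_i$.

In round $j$, online gradient descent chooses $u_j\in Q$ and Exp3.P chooses $i_j\in[k]$. Only $a_{j,i_j}$ is actually sampled. Gradient descent receives the loss $u\mapsto\langle a_{j,i_j},u\rangle+R(u)$, and the reward of arm $i$ is $\langle a_{j,i},u_j\rangle\in[-1,1]$. The diameter of $Q$ is at most $2\sqrt n$, and the subgradients have norm at most $66$.

Let $u^*$ minimize $\varphi+R$ over $Q$. For a suitable $\xi=O(\sqrt{M(n+k\ln(k/\delta))})$, with probability at least $1-\delta$, every $i$ satisfies

$$
\begin{aligned}
\sum_j\big(\langle-b_i,u_j\rangle+R(u_j)\big)
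&\le\sum_j\big(\langle a_{j,i},u_j\rangle+R(u_j)\big)+\xi\\
&\le\sum_j\big(\langle a_{j,i_j},u_j\rangle+R(u_j)\big)+2\xi\\
&\le\sum_j\big(\langle a_{j,i_j},u^*\rangle+R(u^*)\big)+3\xi\\
&\le\sum_j\big(\langle-b_{i_j},u^*\rangle+R(u^*)\big)+4\xi .
\end{aligned}
$$

The first and last steps use Azuma's inequality, and the middle steps use the two regret bounds. The final sum is at most $M(\varphi+R)(u^*)$. By convexity, the average $\bar u$ of the $u_j$ therefore satisfies

$$
(\varphi+R)(\bar u)\le(\varphi+R)(u^*)+4\xi/M.
$$

A suitable $M=O((n+k\ln(k/\delta))/\kappa^2)$ makes the last term at most $\kappa/2$. ∎
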